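\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{D_{KL}}

\title{Absolute abstraction from reconstruction:\\ a universality theorem for optimal autoencoders\\ on independent domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A renormalisation group argument suggests that the internal representation of a learning machine stops depending on the data as depth and breadth grow, and that it tends to the Hierarchical Feature Model (HFM). We prove a theorem of this kind for autoencoders with binary latent variables that minimise squared error plus a penalty on latent states. Encoder and decoder are unrestricted. The data consist of $B$ independent, identically distributed domains, each an arbitrary bounded vector plus Gaussian noise of any positive variance. The latent distribution of every near-optimal autoencoder approaches an explicit distribution $q$, provided that the largest probability in $q$ vanishes and $B\gg H^2\log H$, where $H$ is the entropy of $q$. The data set the unit of the loss, and the penalty alone determines $q$. When the penalty is proportional to the level of detail, the limit is the HFM throughout its disordered phase. Near the critical point it differs from the HFM by a universal factor, which turns the exponential law of the level of detail into a chi-squared law. For Gaussian data we show that this broad law requires a breadth quadratic in the level of detail, up to logarithms, and that affine decoders do not produce it. Finally, if the penalty is replaced by a bound on the coding cost, at a fixed fraction of its maximum, the optimum has two levels and is not an HFM.
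\end{abstract}

\bigskip

A representation is abstract to the extent that it does not depend on what it represents. Orientale Caputo, Seiffert, Frausin and Marsili~\cite{OSFM} proposed that this property has an absolute limit, which a machine reaches when it is very deep and its data are very broad. They described the combined effect of depth and breadth by a renormalisation group (RG) transformation of the latent distribution. Its fixed points are given by the Hierarchical Feature Model (HFM) of Ref.~\cite{XM}, and their experiments show trained networks moving towards it.

The RG transformation of Ref.~\cite{OSFM} is a postulate about how representations change, and neither data nor a learning objective appear in it. This leaves the main question open. Does a machine that minimises a loss on broad data really end up with a data-independent representation? If it does, is that representation the HFM, and how broad must the data be?

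We answer these questions for optimal autoencoders. We model unlimited depth by placing no restriction on encoder and decoder, and breadth by the number $B$ of independent, identically distributed domains that the machine sees at once. Each domain is a bounded vector with an arbitrary distribution, observed in Gaussian noise. The machine minimises its squared reconstruction error plus a penalty $V(\bs)$ on the latent state $\bs$. Our main result is that near-optimality forces the latent distribution towards
\[
q(\bs)=\frac{e^{-V(\bs)-a}}{\sqrt{V(\bs)+a}}\,,
\]
where $a$ is fixed by normalisation, as long as $a$ is large and $B$ exceeds the squared entropy of $q$ by more than a logarithmic factor. The distribution $q$ carries no trace of the data. When $V$ is proportional to the level of detail, its numerator is the HFM. The denominator is immaterial in the disordered phase of the HFM, but it changes the limit near the critical point.

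Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:frame} defines the model. Section~\ref{sec:results} states the universality theorem and relates it to the HFM. Section~\ref{sec:nec} examines what happens with too little breadth, with a shallow decoder, or at fixed coding cost. Section~\ref{sec:end} discusses the limits of the results. Complete proofs are in the Appendix.

\section{Literature review}
\label{sec:lit}

The HFM was derived in Ref.~\cite{XM} from the principle of maximal relevance~\cite{MR}, which asks that coding costs be spread as widely as possible. Trained networks have been observed to come close to this ideal~\cite{Song}. The Platonic Representation Hypothesis~\cite{Huh} is a related empirical claim, that different networks converge to a common representation. Ref.~\cite{OSFM} is the closest work to ours. The idea that breadth drives universality is due to it, as is the use of a Kullback-Leibler divergence to measure abstraction.

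That a cost on words leads to a Gibbs distribution, and that a cost on their length leads to Zipf's law, goes back to Mandelbrot~\cite{Mandelbrot}; see also~\cite{Ferrer}. There the quantity being maximised is the entropy of the code. Here it is the accuracy of reconstruction, which depends on the geometry of the data, and the answer differs from a Gibbs distribution.

An autoencoder with discrete latent states is a vector quantiser, and penalised losses like ours are standard in that field~\cite{CLG}. In fixed dimension and at high resolution, optimal quantisers are governed by the density of the data~\cite{GL}. We work in the opposite regime of vanishing rate per coordinate. Marco and Neuhoff~\cite{MN} studied this regime for scalar Gaussian quantisers. Wang and G\"und\"uz~\cite{WG} showed, for Gaussian mixtures, that the slope of the rate-distortion function at zero rate is set by the sub-Gaussian variance proxy, which will be our unit of loss. Logarithmic corrections to rate-distortion limits are also well known~\cite{ZYW,KV}, and they come from the same kind of large deviation prefactor as our square root. These works determine how small the loss can be. To identify the latent distribution of all good codes we need the loss up to a vanishing additive error, for arbitrary unequal costs, together with a stability estimate. We are not aware of an earlier result of this kind.

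The picture behind our proof is the freezing point of the Random Energy Model~\cite{Derrida}. One step compares correlated Gaussian events with independent ones by the method of Plackett and Slepian~\cite{Plackett,Slepian}. For equal thresholds a sharp comparison is due to Mulgund~\cite{Mulgund}. We need unequal thresholds and prove an asymptotic version directly. Its device of resampling a small part of the noise is borrowed from the study of extremal processes~\cite{RA,BL}.

\section{The framework}
\label{sec:frame}

A data point is $\bx=(x_1,\ldots,x_B)\in(\R^d)^B$, with
\begin{equation}
\label{eq:data}
x_i=U_i+\eta G_i\,,\qquad \eta>0 .
\end{equation}
The $U_i$ are independent copies of a centred vector with $|U_i|\le R$. The $G_i$ are standard Gaussian vectors, independent of each other and of the $U_i$. We call $x_i$ a \emph{domain} and $B$ the \emph{breadth}. Nothing is assumed about the structure inside a domain: $U_i$ may be an image from some dataset, or a concatenation of items from several unlike datasets. The distribution of $x_1$ is held fixed in all limits. Let
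\begin{equation}
\label{eq:sigma}
\psi(\theta)=\log\E e^{\theta\cdot x_1},\qquad
\sigma^2=\sup_{\theta\ne0}\frac{2\psi(\theta)}{|\theta|^2}\in[\eta^2,\eta^2+R^2].
\end{equation}
\emph{We measure the data in units where $\sigma=1$.} Logarithms are natural unless a base is shown.

A latent state is a string $\bs\in\{0,1\}^n$. We allow $n=\infty$, meaning strings with finitely many ones. An \emph{autoencoder} consists of any encoder $p(\bs|\bx)$, possibly stochastic, and any decoder $\bs\mapsto\by_\bs\in(\R^d)^B$. Its \emph{representation} is the marginal $p(\bs)=\E\,p(\bs|\bx)$. We write $\langle\cdot\rangle$ for averages over $p$, and $H[p]$ for its entropy, or coding cost. Given a penalty $V(\bs)\ge0$ with $V(\bzero)=0$, the loss is
\begin{equation}
\label{eq:loss}
\cL=\tfrac12\,\E|\bx-\by_\bs|^2+\langle V(\bs)\rangle .
\end{equation}
Its infimum over autoencoders is $\cL^*$. A sequence of autoencoders is \emph{near-optimal} if $\cL-\cL^*\to0$.

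The \emph{level of detail} of a state is $m_\bs=\max\{k:s_k=1\}$, with $m_\bzero=0$. There are $2^{m-1}$ states at each level $m\ge1$. The HFM is
\begin{equation}
h_n(\bs)=\frac{e^{-gm_\bs}}{Z_n}\,.
\end{equation}
It is critical at $g_c=\log2$ and disordered for $g<g_c$~\cite{XM}.

\section{Universal representations}
\label{sec:results}

\subsection{The limit of large breadth}

Suppose that $\sum_\bs(1+V(\bs))e^{-V(\bs)}<\infty$, which is automatic for finite $n$. There is then a unique $a>0$ for which
\begin{equation}
\label{eq:q}
q(\bs)=\frac{e^{-c_\bs}}{\sqrt{c_\bs}}\,,\qquad c_\bs=V(\bs)+a,
\end{equation}
is a probability distribution, because the total mass decreases continuously from $\infty$ to $0$ as $a$ grows. The condition $a\to\infty$ says that the largest probability $q(\bzero)$ vanishes. Note that $a\le H[q]$ when $a\ge1$.

\begin{theorem}[Universality]
\label{thm:main}
Fix any data distribution of the form~\eqref{eq:data}. Let $n$, $V$ and $B$ vary in any way such that
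\begin{equation}
\label{eq:regime}
a\to\infty,\qquad \frac{B}{H[q]^2\log a}\to\infty .
\end{equation}
Then, uniformly over all autoencoders,
\begin{equation}
\label{eq:main}
\KL(p\,\|\,q)\le 2\,(\cL-\cL^*)+o(1).
\end{equation}
Moreover $\cL^*=\frac12\E|\bx|^2-a-\gamma-\log\kappa+o(1)$, where $\gamma$ is Euler's constant and $\kappa>0$ depends only on the distribution of $x_1$.
\end{theorem}

Thus two near-optimal machines with the same penalty, trained on unrelated data, have asymptotically the same representation. Their distance from $q$ is controlled by their excess loss.

Here is the mechanism in outline. Decoding $\bx$ as $\by$ rather than as $0$ lowers the loss by
\begin{equation}
\label{eq:W}
W_\by=\bx\cdot\by-\tfrac12|\by|^2 ,
\end{equation}
so the best encoder picks the state with the largest $W_{\by_\bs}-V(\bs)$. On broad data, the largest value of $\PP(W_\by>u)$ that any $\by$ can achieve is asymptotically $\kappa e^{-u}/\sqrt u$. The data affect the constant $\kappa$ and the choice of $\by$, but not the dependence on $u$. If the states competed independently, state $\bs$ would therefore win with probability close to $q(\bs)$. The proof shows that no arrangement of the vectors $\by_\bs$ does better than independent competition, and that breadth~\eqref{eq:regime} is enough to realise it.

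\subsection{The Hierarchical Feature Model and its correction}

\begin{corollary}
\label{cor:HFM}
Fix any data distribution of the form~\eqref{eq:data} and consider near-optimal autoencoders. In {\rm i)}, {\rm ii)} and {\rm iv)} let $n\to\infty$ with $B/(n^2\log n)\to\infty$.
\begin{enumerate}[\rm i)]
\item If $V=gm_\bs$ with fixed $0\le g<g_c$, then $\KL(p\,\|\,h_n)\to0$.
\item If $V=gm_\bs$ with $g=g_c+\beta/n$ and fixed $\beta\in\R$, then $m_\bs/n$ converges in distribution to the density proportional to $t^{-1/2}e^{-\beta t}$ on $(0,1)$.
\item If $n=\infty$ and $V=(g_c+\epsilon)m_\bs$, with $\epsilon\downarrow0$ and $B\epsilon^2/\log(1/\epsilon)\to\infty$, then $2\epsilon m_\bs$ converges in distribution to $\chi_1^2$, the square of a standard Gaussian.
\item If $V=g\sum_ks_k$ with fixed $g\ge0$, then the divergence of $p$ from independent features, each active with probability $1/(1+e^g)$, tends to zero.
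\end{enumerate}
\end{corollary}

For the HFM itself, the limit in ii) lacks the factor $t^{-1/2}$ and the limit in iii) is exponential.

\subsection{Significance of the results}

\paragraph*{The HFM as an outcome of learning}
Part i) obtains the HFM from reconstruction error, for every data distribution in our class. The loss contains no entropy term and no prior to be matched. Of course the penalty singles out the variable $m_\bs$, but it does not ask that states of the same level be used equally often. That is forced by breadth.

\paragraph*{Which principle survives at criticality}
The HFM rests on two principles~\cite{XM,OSFM}. The first is that the level of detail is a sufficient statistic. The second is that the distribution has maximal entropy given the mean level. For $V=gm_\bs$ the distribution $q$ satisfies the first exactly. Parts ii) and iii) show that the second fails near $g_c$, in the same way for all data. At $g=g_c$, Eq.~\eqref{eq:q} replaces Zipf's law $1/r$ for the state of rank $r$ by $1/(r\sqrt{\log r})$, up to bounded factors and normalisation, when $\log r\gg\log n$.

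\paragraph*{Almost maximal relevance}
The relevance is the entropy of the variable $-\log q(\bs)$~\cite{MR}, which here is the entropy of $m_\bs$. The differential entropy of $\chi^2_1$ is $\frac12(1+\log\pi-\gamma)$, and that of an exponential variable with the same mean is $1$. So in regime iii) the relevance of $q$ diverges as that of the HFM does, and it falls short by the constant $\frac12(1+\gamma-\log\pi)\approx0.216$ at equal mean level.

\paragraph*{Universality and hierarchy have different origins}
Data-independence holds for every penalty satisfying~\eqref{eq:regime}. Hierarchy depends on the penalty. Sparsity gives independent features, by iv), and no penalty at all gives the uniform distribution, by i) with $g=0$.

\section{The roles of breadth, depth and coding cost}
\label{sec:nec}

\subsection{Narrow data and shallow decoders}

Ref.~\cite{OSFM} argues that neither depth nor breadth suffices alone. For Gaussian data both halves of this claim can be made quantitative.

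\begin{theorem}
\label{thm:nec}
Let $\bx$ be a standard Gaussian vector in $\R^B$, $B\ge3$, and let $V=gm_\bs$ with $g>0$.
\begin{enumerate}[\rm i)]
\item Let $n=\infty$, $\lambda=\min(1,g/g_c)$ and $m_*=\frac B2\log_2(1/\lambda)$. Every autoencoder with $\cL\le\cL^*+\lambda$ satisfies
\[
\langle|m_\bs-m_*|\rangle\le C\sqrt{B\log B},
\]
where $C$ is an absolute constant.
\item Let $g>3/8$. Every autoencoder with an affine decoder $\by_\bs=\by_\bzero+\sum_ks_k\mathbf w_k$ and with $\cL\le B/2+1$ satisfies $\langle m_\bs\rangle\le C_g$, where $C_g$ depends neither on $n$ nor on $B$.
\end{enumerate}
\end{theorem}

By i), if $B\log B\ll\langle m_\bs\rangle^2$ then $m_\bs/\langle m_\bs\rangle\to1$ in probability, however $g$ is tuned. The broad law of Corollary~\ref{cor:HFM}~iii) therefore needs a breadth quadratic in the typical level of detail, and that corollary is sharp up to logarithms. In ii), $B/2$ is the loss of the machine that always outputs zero, so the hypothesis covers the best affine decoders. For $3/8<g\le g_c$ they use a bounded mean level of detail at any breadth, whereas unrestricted decoders on broad data use a level of order $n$.

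\subsection{Fixed coding cost}

The RG of Ref.~\cite{OSFM} conserves the coding cost $H[p]$. It is natural to ask whether a bound on $H[p]$ could take the place of the penalty. It cannot.

\begin{theorem}
\label{thm:entropy}
Fix any data distribution of the form~\eqref{eq:data} and $f\in(0,1)$. Let $n\to\infty$ with $B/(n^2\log n)\to\infty$. Among autoencoders with $H[p]\le fn\log2$, take any whose squared error $\E|\bx-\by_\bs|^2$ is within $o(\log n)$ of the infimum. Then
\[
\frac{-\log p(\bs)}{n\log2}
\]
converges in distribution to a variable equal to $1$ with probability $f$ and to $0$ otherwise.
\end{theorem}

This limit is again independent of the data. The machine describes a fraction $f$ of the points in full detail and says almost nothing about the rest. In an HFM with the same coding cost, $g-g_c$ is of order at most $1/n$ and the same ratio has a limiting density on $(0,1)$. Since the ratio does not depend on how states are labelled, no relabelling reconciles the two.

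\section{Discussion}
\label{sec:end}

In the setting studied here, absolute abstraction follows from optimal reconstruction. Breadth makes the representation independent of the data, and a price on detail makes it hierarchical. The HFM is the exact limit in its disordered phase, and near the critical point it acquires a correction with exponent $1/2$. That exponent could be looked for in autoencoders with latent strings of variable length.

The results have clear limits. They concern minimisers of the population loss, to an accuracy $o(1)$ in the total squared error, and say nothing about whether training finds them. Depth stands for expressive power. Our near-optimal machines are finite, being a maximum of affine functions followed by a table, but they are exponentially large. Breadth means that many independent domains are seen together, as when sensory streams are integrated, whereas the experiments of Ref.~\cite{OSFM} pool datasets in a fixed pixel space. The Gaussian noise may be arbitrarily weak, but the proof uses it. Noiseless data, dependent domains and the crossover at $B\sim\langle m_\bs\rangle^2$ remain open.

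\appendix

\section{Background}

Besides textbook probability and information theory~\cite{CT}, we use three published results. Let $\phi$ be the standard Gaussian density and $\phi_2(t,t';r)$ the bivariate one with correlation $r$.

\paragraph*{Plackett's formula~\cite{Plackett,Slepian}}
Let $Z$ be a centred Gaussian vector with unit variances and nonsingular correlation matrix $(r_{jk})$, and let $A_j=\{Z_j>t_j\}$. The derivative of $\PP(\text{no }A_j\text{ occurs})$ with respect to $r_{jk}$ equals $\phi_2(t_j,t_k;r_{jk})$ times the probability that none of the other events occurs, given $Z_j=t_j$ and $Z_k=t_k$. Integrate this along the segment from the identity to $(r_{jk})$, drop the positive terms, and bound the conditional probabilities in the others by one. This gives
\begin{equation}
\label{eq:plackett}
\PP(\text{no }A_j)\ge\prod_j\bigl(1-\PP(A_j)\bigr)-\sum_{j<k:\ r_{jk}<0}\bigl[\PP(A_j)\PP(A_k)-\PP(A_j\cap A_k)\bigr].
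\end{equation}
By continuity the inequality also holds for singular matrices.

\paragraph*{Hypercontractivity~\cite{Nelson}}
Let $Z=\sqrt{1-\delta}\,Z'+\sqrt\delta\,Z''$ with $Z',Z''$ independent standard Gaussians. For every event $A$ determined by $Z$,
\begin{equation}
\label{eq:nelson}
\E\bigl[\PP(A|Z')^2\bigr]\le\PP(A)^{2/(2-\delta)}\le\PP(A)^{1+\delta/2}.
\end{equation}

\paragraph*{Poisson functional representation~\cite{LE}}
Let $(X,Y)$ have mutual information $I$. There are a random sequence $Y_1,Y_2,\ldots$, independent of $X$, and a random index $K$ such that $(X,Y_K)$ has the law of $(X,Y)$ and $\E\log_2K\le I/\log2+2$.

\section{Details of analytical calculations}

Positive constants $C,c$ may change from line to line. Except in Section~\ref{app:nec} they may depend on the distribution of $x_1$. The \emph{gain} of an autoencoder is $\Gamma=\E W_{\by_\bs}$, where $\bs$ is the state chosen by the encoder. Thus $\frac12\E|\bx-\by_\bs|^2=\frac12\E|\bx|^2-\Gamma$, and
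\begin{equation}
\label{eq:LG}
\cL=\tfrac12\E|\bx|^2-a-\bigl(\Gamma-\langle c_\bs\rangle\bigr).
\end{equation}

\subsection{The tail of a single score}

Define
\[
\Delta(\theta)=\tfrac12|\theta|^2-\psi(\theta)\ge0,\qquad \Delta(\by)=\sum_{i=1}^B\Delta(y_i),
\]
and
\begin{equation}
\label{eq:rho}
\rho=\lim_{\epsilon\downarrow0}\ \inf\left\{\frac{\theta\cdot\psi''(\theta)\theta}{|\theta|^2}:\ \theta\ne0,\ \Delta(\theta)\le\epsilon|\theta|^2\right\},\qquad
\kappa=\frac1{\sqrt{4\pi\rho}}\,.
\end{equation}
These sets are nonempty because $\sigma=1$. The Hessian $\psi''$ is a tilted covariance matrix, so $\eta^2\le\rho\le\eta^2+R^2$. If $U_1$ is not identically zero then $\eta<1$, and
\begin{equation}
\label{eq:coercive}
\Delta(\theta)\ge\tfrac12(1-\eta^2)|\theta|^2-R|\theta| .
\end{equation}

Let $\PP_\by$ be the measure tilted by $e^{\bx\cdot\by}$, so that $d\PP=e^{-W_\by-\Delta(\by)}d\PP_\by$. Under $\PP_\by$ all the $U_i$ and $G_i$ remain independent, and the $G_i$ are only shifted. For $\by\ne0$ the score $W_\by$ therefore has a density $f_\by\le C/|\by|$ under $\PP_\by$, and
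\begin{equation}
\label{eq:tilt}
\PP(W_\by>u)=e^{-\Delta(\by)}\int_u^\infty e^{-w}f_\by(w)\,dw .
\end{equation}
The mean and variance of this density are
\begin{equation}
\label{eq:moments}
\mu_\by=\tfrac12|\by|^2-\sum_iy_i\cdot\nabla\Delta(y_i),\qquad
\tau_\by^2=\sum_iy_i\cdot\psi''(y_i)y_i .
\end{equation}

\begin{lemma}
\label{lem:llt}
Along any sequence with $|\by|\to\infty$ and $\Delta(\by)$ bounded, $B$ being arbitrary,
\[
\sup_z\bigl|\tau_\by f_\by(\mu_\by+\tau_\by z)-\phi(z)\bigr|\to0,\qquad \tau_\by^2\ge(\rho-o(1))|\by|^2 .
\]
\end{lemma}

\begin{proof}
If $U_1=0$ the score is exactly Gaussian and $\rho=1$. Otherwise $\max_i|y_i|$ is bounded, by~\eqref{eq:coercive}. Then $\sum_iy_i\cdot U_i/|\by|$ is a sum of independent, uniformly small terms with bounded total variance. By Lindeberg's theorem, after centring it converges to a possibly degenerate Gaussian along every subsequence on which its variance converges. The noise adds an independent Gaussian of variance $\eta^2$, whose density is bounded and Lipschitz. Convolution with it turns weak convergence into uniform convergence of densities, which is the first claim.

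The domains with $\Delta(y_i)>\epsilon|y_i|^2$ contribute at most $\Delta(\by)/\epsilon$ to $|\by|^2$. Apply the definition~\eqref{eq:rho} to the other domains and let $\epsilon\downarrow0$ to get the second claim.
\end{proof}

\begin{lemma}
\label{lem:tail}
As $u\to\infty$, uniformly in $B$ and $\by$,
\[
\PP(W_\by>u)\le(\kappa+o(1))\frac{e^{-u}}{\sqrt u}\,.
\]
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $\sqrt u\,e^u\,\PP(W_\by>u)$ is bounded away from zero. Put $N=|\by|^2/2$. Since $\psi(\theta)\le|\theta|^2/2$, Chernoff's bound gives
\[
\PP(W_\by>u)\le e^{-(u+N)^2/(4N)}=e^{-u}\,e^{-(u-N)^2/(4N)} .
\]
Hence $N/u\to1$. By~\eqref{eq:tilt}, $\sqrt u\,e^u\,\PP(W_\by>u)\le e^{-\Delta(\by)}\sqrt u\,\sup f_\by\le Ce^{-\Delta(\by)}$, so $\Delta(\by)$ is bounded. Lemma~\ref{lem:llt} now gives $\sup f_\by\le(1+o(1))(4\pi\rho u)^{-1/2}$.
\end{proof}

\subsection{No decoder beats independent competition}

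\begin{lemma}
\label{lem:gauss}
Let $A_j=\{Z_j>t_j\}$ be countably many events, where the $Z_j$ are jointly Gaussian and standard. Suppose that $\PP(A_j)\le\epsilon\le0.1$ for all $j$, and that $\Lambda=\sum_j\PP(A_j)<\infty$. Then
\[
\PP(\text{no }A_j)\ge e^{-\Lambda}-\omega(\epsilon)\Lambda,\qquad
\omega(\epsilon)=\inf_{0<\delta\le1/2}\bigl(3\delta^{1/4}+\epsilon^{\delta/2}\bigr),
\]
and $\omega(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
By a monotone limit we may assume that there are finitely many events. All $t_j$ exceed $1$. Write $Z=\sqrt{1-\delta}\,Z'+\sqrt\delta\,Z''$ with independent copies $Z',Z''$ of $Z$, and put $\pi_j=\PP(A_j|Z')$. We apply~\eqref{eq:plackett} conditionally on $Z'$ and take expectations.

For the product term, $\prod_j(1-\pi_j)\ge e^{-\sum_j\pi_j}-\sum_j\pi_j^2$. By Jensen's inequality and~\eqref{eq:nelson}, the expectation of the right side is at least $e^{-\Lambda}-\epsilon^{\delta/2}\Lambda$.

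Now take a pair with correlation $-r<0$. The number $\E[\pi_j\pi_k]$ is the probability that both thresholds are exceeded at correlation $-(1-\delta)r$. By Plackett's formula,
\begin{align*}
\E[\pi_j\pi_k]-\PP(A_j\cap A_k)&=\int_{1-\delta}^1r\,\phi_2(t_j,t_k;-rz)\,dz
\le\phi(t_j)\phi(t_k)\int_{1-\delta}^1\frac{r\,e^{-rzt_jt_k}}{\sqrt{1-z^2}}\,dz\\
&\le\frac{\phi(t_j)\phi(t_k)}{t_jt_k}\int_{1-\delta}^1\frac{dz}{z\sqrt{1-z^2}}
\le16\sqrt\delta\;\PP(A_j)\PP(A_k).
\end{align*}
In the last step the integral is at most $4\sqrt\delta$, and $\phi(t_j)/t_j\le2\PP(A_j)$ because $t_j\ge1$. The pairs contribute at most $8\sqrt\delta\Lambda^2$ in total. The resulting bound remains true when this error is capped at one, and $\min(1,8\sqrt\delta\Lambda^2)\le3\delta^{1/4}\Lambda$.
\end{proof}

\begin{lemma}
\label{lem:max}
Consider a sequence of countable families of thresholds $b_\bs$ with $\inf_\bs b_\bs\to\infty$ and $\sum_\bs e^{-b_\bs}/\sqrt{b_\bs}\le1+o(1)$. Then, uniformly in $B$ and in the decoder, $M=\sup_\bs(W_{\by_\bs}-b_\bs)$ satisfies
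\[
\E M\le\gamma+\log\kappa+o(1).
\]
\end{lemma}

\begin{proof}
Fix $v_0\in\R$ and $0<\epsilon\le0.1$. For $v\ge v_0$ let $A_\bs=\{W_{\by_\bs}>b_\bs+v\}$. All the estimates below are uniform in $v\ge v_0$. By Lemma~\ref{lem:tail},
\[
\Lambda(v):=\sum_\bs\PP(A_\bs)\le(\kappa+o(1))e^{-v}.
\]
Given $U=(U_1,\ldots,U_B)$, each $A_\bs$ is a Gaussian half-space, or is empty if $\by_\bs=0$. Put $\pi_\bs=\PP(A_\bs|U)$.

We first show that large values of $\pi_\bs$ are negligible. Let $W'_\by$ be the score computed with the same $U$ and independent noise. Averaging the two noises halves their variance, so $\frac12(W_\by+W'_\by)+N$, with $N=|\by|^2/2$, is sub-Gaussian with variance proxy $2N(1-\eta^2/2)$. For $u>0$, using $(u+N)^2\ge4uN$,
\[
\E\bigl[\PP(W_\by>u\,|\,U)^2\bigr]\le\PP\Bigl(\frac{W_\by+W_\by'}2>u\Bigr)
\le\exp\Bigl(-\frac{(u+N)^2}{4N(1-\eta^2/2)}\Bigr)\le e^{-(1+\eta^2/2)u}.
\]
Hence $\sum_\bs\E\pi_\bs^2=o(1)e^{-v}$. The probability that some $A_\bs$ with $\pi_\bs>\epsilon$ occurs is at most $\epsilon^{-1}\sum_\bs\E\pi_\bs^2=o(1)e^{-v}$.

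Apply Lemma~\ref{lem:gauss}, given $U$, to the events with $\pi_\bs\le\epsilon$, and average over $U$ with Jensen's inequality. None of these events occurs with probability at least $e^{-\Lambda(v)}-\omega(\epsilon)\Lambda(v)$. Altogether,
\[
\PP(M>v)\le1-\exp(-\kappa e^{-v})+\bigl(\kappa\,\omega(\epsilon)+o(1)\bigr)e^{-v}.
\]
Insert this in $\E M\le v_0+\int_{v_0}^\infty\PP(M>v)\,dv$ and take the upper limit. Then let $\epsilon\to0$ and $v_0\to-\infty$. The bound tends to the mean of the Gumbel distribution $\exp(-\kappa e^{-v})$, which is $\gamma+\log\kappa$.
\end{proof}

\subsection{Independent competition can be realised}

\begin{lemma}
\label{lem:ach}
Under~\eqref{eq:regime} there are autoencoders with $\Gamma-\langle c_\bs\rangle\ge\gamma+\log\kappa-o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an optimal direction.} At least one of the following holds.
\begin{enumerate}[(A)]
\item There is $\theta\ne0$ with $\Delta(\theta)=0$ and $\theta\cdot\psi''(\theta)\theta=\rho|\theta|^2$.
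\item There is a unit vector $\hat e$ with $\hat e\cdot\psi''(0)\hat e=1=\rho$.
\end{enumerate}
If $U_1=0$, any $\theta\neq0$ satisfies (A). Otherwise choose $\theta_l$ with $\Delta(\theta_l)/|\theta_l|^2\to0$ along which the ratio in~\eqref{eq:rho} tends to $\rho$. The sequence is bounded by~\eqref{eq:coercive}. A nonzero limit point gives (A). If $\theta_l\to0$, a limit point of $\theta_l/|\theta_l|$ gives (B), by Taylor expansion.

In case (A), $\nabla\Delta(\theta)=0$ because $\theta$ minimises $\Delta$. In case (B), the smooth function $t\mapsto\Delta(t\hat e)$ is nonnegative and vanishes at $0$ with its first two derivatives, so its third derivative vanishes too. Thus $\Delta(t\hat e)$ and $t\hat e\cdot\nabla\Delta(t\hat e)$ are both $O(t^4)$.

\emph{Step 2: a random decoder.} Write $H=H[q]$. By~\eqref{eq:regime} we can choose integers $J,K\to\infty$ with
\[
J/\log a\to\infty,\qquad J\le\log^2a,\qquad JK^2H^2/B\to0 .
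\]
Let $T=\{\bs\ne\bzero:c_\bs\le KH\}$, a finite set. The mean of $c_\bs$ under $q$ is at most $H$, so $q(T)\ge1-1/K-q(\bzero)\to1$. Since $\max q=o(1/J)$, we can split $T$ into classes $T_1,\ldots,T_J$, each of mass $(1+o(1))/J$. Take also $J$ disjoint groups of $B'=\lfloor B/J\rfloor$ domains. Then $c_\bs^2/B'\to0$ uniformly on $T$.

For $\bs\in T_j$ draw $\by_\bs$ at random, independently of the other states, and equal to zero outside group $j$. In case (A) it equals $\theta$ on a uniformly chosen set of $k_\bs=\lfloor2c_\bs/|\theta|^2\rfloor$ domains of the group, and zero on the rest. In case (B) it equals $\pm t_\bs\hat e$ on every domain of the group, with independent fair signs and $t_\bs^2B'=2c_\bs$. Put $\by_\bs=0$ for $\bs\notin T$. The encoder picks a state attaining
\[
M=\max_{\bs\in T\cup\{\bzero\}}(W_{\by_\bs}-c_\bs)\ge-a .
\]
From now on probabilities are over both the data and the decoder. It suffices to prove $\E M\ge\gamma+\log\kappa-o(1)$, since some decoder does at least as well as the average.

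\emph{Step 3: one state.} By Step 1 and~\eqref{eq:moments}, every realisation $\by$ of $\by_\bs$, $\bs\in T$, has
\[
|\by|^2=2c_\bs+O(1),\quad \Delta(\by)=o(1),\quad \mu_\by=c_\bs+O(1),\quad \tau_\by^2=(2\rho+o(1))c_\bs .
\]
In case (B) we used $B't_\bs^4=4c_\bs^2/B'\to0$. Since $\log J=o(\sqrt a)$, Eq.~\eqref{eq:tilt} and Lemma~\ref{lem:llt} give
\begin{equation}
\label{eq:first}
\PP(W_{\by_\bs}>c_\bs+v)=(\kappa+o(1))\,q(\bs)\,e^{-v}
\end{equation}
uniformly for $\bs\in T$ and $|v|\le\log J$.

\emph{Step 4: two states.} Fix nonzero $\by,\by'$ and put $Q=\by\cdot\by'$. We have
\[
d\PP=e^{-W_\by-W_{\by'}+Q-\Delta(\by+\by')}\,d\PP_{\by+\by'} .
\]
If $|Q|\le|\by||\by'|/2$, the Gaussian noise bounds the joint density of the two scores under $\PP_{\by+\by'}$ by $(2\pi\eta^2)^{-1}(|\by|^2|\by'|^2-Q^2)^{-1/2}\le C/(|\by||\by'|)$. Otherwise we bound the tilted probability by $1\le2|Q|/(|\by||\by'|)$. In both cases
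\[
\PP(W_\by>u,\ W_{\by'}>u')\le C(1+|Q|)e^{Q}\,\frac{e^{-u-u'}}{|\by||\by'|}\le Ce^{2|Q|}\,\frac{e^{-u-u'}}{|\by||\by'|}\,.
\]
For distinct $\bs,\bs'\in T_j$, the average of $e^{2|Q|}$ over $\by_\bs,\by_{\bs'}$ is bounded. In case (A), $Q=|\theta|^2I$, where $I$ is the size of the overlap of the two supports. Since $\E\binom Il\le(k_\bs k_{\bs'}/B')^l/l!$, we have $\E(1+z)^I\le e^{zk_\bs k_{\bs'}/B'}$ for $z\ge0$. In case (B), $Q$ is $t_\bs t_{\bs'}$ times a sum of $B'$ fair signs, so $\E e^{2|Q|}\le2e^{8c_\bs c_{\bs'}/B'}$. Therefore
\begin{equation}
\label{eq:second}
\PP(W_{\by_\bs}>c_\bs+v,\ W_{\by_{\bs'}}>c_{\bs'}+v)\le C\,q(\bs)q(\bs')\,e^{-2v}.
\end{equation}

\emph{Step 5: the maximum.} Let $Y_j$ count the states of $T_j$ with $W_{\by_\bs}>c_\bs+v$. For $|v|\le\log J$, Eqs.~\eqref{eq:first} and~\eqref{eq:second} give
\[
\nu_j:=\E Y_j=(\kappa+o(1))e^{-v}/J,\qquad \E Y_j^2\le\nu_j+C\nu_j^2 .
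\]
By Cauchy-Schwarz, $\PP(Y_j>0)\ge\nu_j/(1+C\nu_j)$. The $Y_j$ are independent because the groups are disjoint. Hence
\[
\PP(M\le v)\le\exp\Bigl(-\sum_{j=1}^J\frac{\nu_j}{1+C\nu_j}\Bigr).
\]
For fixed $v$ the right side tends to $\exp(-\kappa e^{-v})$. For $-\log J\le v\le0$ the $\nu_j$ are bounded, so it is at most $\exp(-ce^{-v})$. In particular $\PP(M\le-\log J)\le e^{-cJ}$. Since $M\ge-a$,
\[
\int_{-\infty}^{-\log J}\PP(M\le v)\,dv\le ae^{-cJ}\to0 .
\]
Now write $\E M=\int_0^\infty\PP(M>v)\,dv-\int_{-\infty}^0\PP(M\le v)\,dv$. Fatou's lemma for the first integral, and its dominated reverse form for the rest of the second, give $\liminf\E M\ge\gamma+\log\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take any autoencoder with $\cL<\infty$. Then $\langle c_\bs\rangle$ is finite, and so is $\KL(p\|q)\le\langle-\log q\rangle$. On the support of $p$ define
\[
\zeta_\bs=\tfrac12\log\frac{p(\bs)}{q(\bs)},\qquad b_\bs=c_\bs-\zeta_\bs .
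\]
We check the hypotheses of Lemma~\ref{lem:max}, uniformly in $p$. Since $p(\bs)\le1$, we have $\zeta_\bs\le\frac12c_\bs+\frac14\log c_\bs$. So $b_\bs\ge c_\bs/3\ge a/3$ for large $a$. Also
\[
\sum_\bs\frac{e^{-b_\bs}}{\sqrt{b_\bs}}=\sum_\bs\sqrt{p(\bs)q(\bs)}\,\sqrt{\frac{c_\bs}{b_\bs}}\,.
\]
If $\zeta_\bs\le\sqrt a$ then $b_\bs\ge(1-a^{-1/2})c_\bs$, and by Cauchy-Schwarz these states contribute at most $(1-a^{-1/2})^{-1/2}$. For the other states $\sqrt{p(\bs)q(\bs)}=p(\bs)e^{-\zeta_\bs}$, and they contribute at most $\sqrt3\,e^{-\sqrt a}$. The sum is thus at most $1+o(1)$.

Whatever state the encoder picks, $W_{\by_\bs}-b_\bs\le M$. Lemma~\ref{lem:max} gives $\Gamma-\langle b_\bs\rangle\le\gamma+\log\kappa+o(1)$, that is,
\begin{equation}
\label{eq:converse}
\Gamma-\langle c_\bs\rangle\le\gamma+\log\kappa-\tfrac12\KL(p\|q)+o(1).
\end{equation}
Together with Lemma~\ref{lem:ach} and~\eqref{eq:LG}, this gives the formula for $\cL^*$. Substituting that formula back into~\eqref{eq:converse} gives~\eqref{eq:main}. \qed

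\subsection{Proof of Corollary~\ref{cor:HFM}}

\emph{Parts i) and iv).} Let $\pi=e^{-V}/Z$ be the claimed limit. In both cases $V\le gn$, $Z\ge e^{cn}$, and $V/n$ converges to a constant in $\pi$-probability. Normalisation of $q$ gives $e^a\sqrt{gn+a}\ge Z$, so $a\ge cn$ for large $n$. Also $a\le H[q]\le n\log2$. Thus Theorem~\ref{thm:main} applies, and $c_\bs/n$ stays between two positive constants.

The ratio $q(\bs)/\pi(\bs)$ equals $c_\bs^{-1/2}$ divided by its average under $\pi$. Its logarithm is therefore bounded, and it tends to zero in $\pi$-probability. The same convergence holds under $q$, because the ratio is bounded, and under $p$, by Pinsker's inequality. Hence $\KL(p\|\pi)=\KL(p\|q)+\langle\log(q/\pi)\rangle\to0$.

\emph{Parts ii) and iii).} Put $\ell=n$ in ii), and $\ell=1/\epsilon$ and $\beta=1$ in iii). Under $q$, level $m\ge1$ has probability
\[
\frac{e^{-a}}2\,\frac{e^{-\beta m/\ell}}{\sqrt{gm+a}}\,.
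\]
Normalisation gives $e^a\le a^{-1/2}+C\sqrt\ell$, so $a=O(\log\ell)$. The sum over $m$ is then a Riemann sum in $t=m/\ell$, dominated by a multiple of $t^{-1/2}e^{-\beta t}$. It follows that $e^a/\sqrt\ell$ has a positive limit and that $H[q]=O(\ell)$. It also follows that $m_\bs/\ell$ has the limiting density proportional to $t^{-1/2}e^{-\beta t}$, on $(0,1)$ in ii) and on $(0,\infty)$ in iii). The latter is the law of $\chi_1^2/2$. Condition~\eqref{eq:regime} holds, so Theorem~\ref{thm:main} and Pinsker's inequality transfer these limits to $p$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}
\label{app:nec}

\emph{Part i).} We first show that
\begin{equation}
\label{eq:upperG}
\cL^*\le\tfrac B2(\lambda-\lambda\log\lambda)+3\lambda .
\end{equation}
For $\lambda=1$, always use the state $\bzero$ and output zero. For $\lambda<1$, the Gaussian test channel with squared error $\lambda$ per coordinate has $I=\frac B2\log(1/\lambda)$. Apply the Poisson functional representation to it, and let $\bs$ be the binary expansion of $K-1$, so that $m_\bs\le\log_2K+1$. Since $g=\lambda\log2$, the loss averaged over the sequence $(Y_k)$ is at most $B\lambda/2+\lambda I+3\lambda\log2$. Some realisation of the sequence does at least as well.

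Now take an autoencoder with $\cL\le\cL^*+\lambda$. Let $w_m$ be the probability of level $m$, and $S$ the entropy of $(w_m)$. Let $BP_m$ and $BD_m$ be the conditional means of $|\bx|^2$ and $|\bx-\by_\bs|^2$ at level $m$. The conditional density of $\bx$ is at most the Gaussian density divided by $w_m$, and a level has at most $2^m$ states. So the conditional differential entropy $\mathsf h_m$ of $\bx$ satisfies
\[
\tfrac B2\log2\pi+\tfrac B2P_m+\log w_m\ \le\ \mathsf h_m\ \le\ m\log2+\tfrac B2\log(2\pi eD_m),
\]
where the upper bound uses the maximal entropy of the Gaussian. This means that $D_m\ge\lambda e^{z_m}$, with
\begin{equation}
\label{eq:z}
z_m=P_m-1+\frac2B\bigl(\log w_m-(m-m_*)\log2\bigr).
\end{equation}
Since $\langle P_m\rangle=1$, averaging gives $\langle m\rangle\log2=-\frac B2(\langle z_m\rangle+\log\lambda)-S$. Using $g\ge\lambda\log2$,
\[
\cL\ge\tfrac B2(\lambda-\lambda\log\lambda)+\tfrac{B\lambda}2\langle e^{z_m}-1-z_m\rangle-\lambda S .
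\]
Comparison with~\eqref{eq:upperG} gives $\langle e^{z_m}-1-z_m\rangle\le\delta:=2(S+4)/B$. We have $e^z-1-z\ge e^{-|z|}-1+|z|$. The right side is a convex function of $|z|$ and is at least $\frac13\min(z^2,|z|)$. By Jensen's inequality, $\langle|z_m|\rangle\le C(\sqrt\delta+\delta)$. Also $\langle|P_m-1|\rangle\le\sqrt{2/B}$, since $P_m$ is a conditional mean of $|\bx|^2/B$. Writing $A=\langle|m-m_*|\rangle<\infty$, Eq.~\eqref{eq:z} yields
\[
A\le C\sqrt{B(S+4)}+C(S+4).
\]
Gibbs' inequality, with the reference law proportional to $e^{-|m-m_*|/(1+A)}$, gives $S\le\log(1+A)+C$. The two inequalities together imply $A\le C\sqrt{B\log B}$.

\emph{Part ii).} The outputs at level $m$ lie in the span of $\by_\bzero,\mathbf w_1,\ldots,\mathbf w_m$. Enlarge this span to dimension exactly $m+1$, appending independent Gaussian coordinates to $\bx$ if necessary. Let $\bx^{(m)}$ be the projection of $\bx$ on it. For a state of level $m$,
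\[
W_{\by_\bs}=\tfrac14F_\bs+\tfrac38|\bx^{(m)}|^2,\qquad F_\bs=\tfrac12|\bx^{(m)}|^2-2|\bx^{(m)}-\by_\bs|^2 .
\]
For each fixed $\bs$, a Gaussian integral gives $\E e^{F_\bs}=2^{-m-1}$. For $\epsilon>0$, Jensen's inequality then gives
\[
\E\sup_\bs(F_\bs-\epsilon m_\bs)\le\log\sum_{m\ge0}e^{-\epsilon m}\le C_\epsilon .
\]
By the exponential tails of $\chi^2$ variables,
\[
\E\sup_m\bigl(|\bx^{(m)}|^2-(1+\epsilon)(m+1)\bigr)\le\sum_{k\ge1}\E\bigl(\chi^2_k-(1+\epsilon)k\bigr)_+\le C_\epsilon .
\]
Thus $\Gamma\le(\frac38+\epsilon)\langle m_\bs\rangle+C_\epsilon$. The hypothesis $\cL\le B/2+1$ says that $\Gamma\ge g\langle m_\bs\rangle-1$. Choose $\epsilon=(g-\frac38)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

Put $\ell=n\log2$. On the support of $p$ let $E_\bs=-\log p(\bs)$ and $b_\bs=E_\bs-\frac12\log(1+E_\bs)\ge E_\bs/2$. Lemma~\ref{lem:tail} implies $\PP(W_\by>u)\le Ce^{-u}/\sqrt{1+u}$ for all $u\ge0$. Hence $\E(W_{\by_\bs}-b_\bs)_+\le Cp(\bs)$ for each fixed $\bs$. Summing over states shows that every autoencoder satisfies
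\begin{equation}
\label{eq:entup}
\Gamma\le H[p]-\tfrac12\langle\log(1+E_\bs)\rangle+C .
\end{equation}

For a lower bound, apply Theorem~\ref{thm:main} with $V=0$ on $n-1$ features. There $a+\frac12\log a=(n-1)\log2$, so some autoencoder has gain $\ell-\frac12\log n+O(1)$. With probability $f-1/n$, independently of $\bx$, use this autoencoder and set $s_n=1$. Otherwise use the state $\bzero$ and output zero. The entropy is at most $\log2+(f-1/n)\ell=f\ell$, and the gain is $f\ell-\frac f2\log n+O(1)$.

The autoencoders in the theorem therefore have $\Gamma\ge f\ell-(\frac f2+o(1))\log n$. With~\eqref{eq:entup} and $H[p]\le f\ell$, this gives
\[
\langle E_\bs\rangle/\ell\to f,\qquad \langle\log(1+E_\bs)\rangle\le(f+o(1))\log n .
\]
By the second relation and Markov's inequality, $\limsup p(E_\bs>\epsilon\ell)\le f$ for every $\epsilon>0$. Since there are $e^\ell$ states, $p(E_\bs>\ell+t)\le e^{-t}$. So $E_\bs/\ell$ is uniformly integrable, and every subsequential limit lies in $[0,1]$, has mean $f$, and is positive with probability at most $f$. Such a variable equals $1$ with probability $f$ and $0$ otherwise. \qed

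\end{document}
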